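# Near-Optimal Private Hierarchical Clustering in Federated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical cluster tree lets a service provider explore the communities of a social network at every scale. In a federated network, the tree must be learned while each user keeps her contacts private. Kolluri, Baluta and Saxena do this from noisy degree vectors with $K$ bins. They bound the loss in Dasgupta's cost by $O(K\rho/\epsilon)$, where $\rho=(n^3-n)/3$. We improve the dependence on $K$ exponentially. Under the same local privacy guarantee, one more round of messages gives loss $O(\sqrt{\log 2K}\,\rho/\epsilon)$ on every graph, whenever $K\le n^{1/7}$ or $\epsilon$ is constant. Under concentrated privacy the loss is $O(\rho/\epsilon)$, which is optimal even for a trusted curator. We also show that in the original one-round model, at constant $\epsilon$, the optimal dependence on $K$ is $\Theta(\sqrt K)$.

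## 1 Introduction

Federated social networks store contact lists on the users' devices. Services such as recommendation still need to know which users are alike, so they need ways to learn this without seeing the contacts. Kolluri, Baluta and Saxena [KBS21] proposed learning a *hierarchical cluster tree* (HCT) under local differential privacy (LDP). Their algorithm, PrivaCT, splits the $n$ users into $K$ bins and collects each user's noisy number of contacts in each bin. Their main theorem bounds its expected utility loss by

$$\frac{2K}{\epsilon}\Big(\frac32+\frac6{\sqrt K}\Big)\rho,\qquad \rho=\frac{n^3-n}{3}.\tag{1}$$

More bins describe the network better, but (1) grows linearly in their number. To our knowledge it is still the best bound for this problem in the local model. This raises a question: *must the price of privacy grow with the number of bins?*

We show that the answer depends on interaction. Write $\kappa=\min\{K,1/\epsilon\}$. The table gives bounds in units of $\rho/\epsilon$. Its two-round upper bounds assume that $K\le n^{1/7}$ or that $\epsilon$ is constant. Section 5 has the full statements.

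| Task and model | Upper bound | Lower bound |
|---|---|---|
| Loss, one round, pure LDP [KBS21] | $O(K)$ | |
| Loss, one round, pure LDP | $O(\sqrt K\log^2 2\kappa)$ | $\Omega(\sqrt K)$ |
| Loss, two rounds, pure LDP | $O(\sqrt{\log 2K})$ | $\Omega(1)$ |
| Loss, two rounds, concentrated LDP | $O(1)$ | $\Omega(1)$ |
| Estimating all tree costs, two rounds, pure LDP | $O(\sqrt{\log 2K})$ | $\Omega(\sqrt{\log 2K})$ |

Our contributions are the following.

- ***Conceptual.*** It suffices to estimate the dissimilarities in spectral norm, and a second round makes this much cheaper.
- ***Technical.*** We give two algorithms, PreCT (two rounds) and HaarCT (one round). For the choice $K=\lfloor\log n\rfloor$ of [KBS21], PreCT lowers the factor $\log n$ in (1) to $\sqrt{\log\log n}$.
- ***Optimality.*** We prove the lower bounds in the table. The last three hold even for a trusted curator.

## 2 Motivation & Problem

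### 2.1 Motivating Example

Suppose Alice lies between two communities whose contact counts differ in every bin. Which one is closer to her depends on a signed sum of her $K$ counts. If she perturbs each count, that sum carries noise of order $\sqrt K/\epsilon$. If she knew the signs, she could report the sum with noise $1/\epsilon$. The signs are a property of the population, so the provider can hope to learn them first. It must, however, prepare for every comparison that any tree might make.

### 2.2 Problem Setup

The network is a graph on $V=[n]$, with $n\ge2$. A public partition splits $V$ into nonempty bins $B_1,\dots,B_K$. Our upper bounds hold for every partition, and hence for the random one used in [KBS21]. The *degree vector* $c_i$ lists the number of neighbors of user $i$ in each bin. It lies in $\mathcal X=\prod_l\{0,\dots,|B_l|\}$. As in [KBS21], distinct users have dissimilarity

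$$S_{ij}=\max\{1,\|c_i-c_j\|_1\}.$$

**Differential privacy.** A protocol is *$\epsilon$-LDP* if each message, given the earlier ones, is differentially private with respect to one bit of its sender's adjacency list, with fixed budgets summing to at most $\epsilon$ per user. It is *$\epsilon$-concentrated LDP* if the messages are instead zero-concentrated private (zCDP), with parameters summing to at most $\epsilon^2/2$. Here $r$-zCDP means that the Rényi divergence of each order $\alpha>1$ is at most $r\alpha$. In a *one-round* protocol, a user's message depends only on her list, her own coins and public randomness.

We use these facts from [BS16]:

- $\epsilon$-DP implies $\epsilon^2/2$-zCDP, and zCDP parameters add under composition.
- Gaussian noise of standard deviation $\sigma$ on a query of $\ell_2$-sensitivity $\tau$ gives $\tau^2/2\sigma^2$-zCDP.
- Under $r$-zCDP, inputs at distance $m$ give outputs at KL divergence at most $m^2r$.

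An edge appears in two lists. So an $\epsilon$-LDP transcript is $2\epsilon$-DP with respect to an edge, and both kinds of transcript are $2\epsilon^2$-zCDP.

Throughout, $0<\epsilon\le1$; a larger budget can be lowered to $1$. Hidden constants are absolute, $\|\cdot\|$ is the spectral or Euclidean norm, and all noise is drawn independently.

## 3 Hierarchical Cluster Trees

An HCT is a full binary tree $T$ with leaf set $V$. Let $L_T(i,j)$ be the number of leaves below the least common ancestor of $i$ and $j$. For a symmetric matrix $M$, Dasgupta's cost [Das16, CKMM18] is

$$f_M(T)=\sum_{i<j}M_{ij}L_T(i,j).$$

Every tree satisfies $\sum_{i<j}L_T(i,j)=\rho$ [Das16], and $\rho\ge n^3/4$. Put $OPT=\max_Tf_S(T)$. The *utility loss* of a random tree $T$ is $OPT-\mathbb E f_S(T)$.

### 3.1 Learning an HCT from Noisy Degree Vectors

PrivaCT adds $\mathrm{Lap}(1/\epsilon)$ noise to each count and forms the matrix $\hat S$ of distances between the noisy vectors. It then runs GenTree, a Markov chain whose stationary law is proportional to $e^{f_{\hat S}(T)}$. We change only the way $\hat S$ is obtained.

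### 3.2 Challenges

Noisy distances are biased: two identical users appear $3K/2\epsilon$ apart on average. Removing the bias leaves fluctuations of order $\sqrt K/\epsilon$. These do not average out, because a user's noise enters her entire row of $\hat S$, and the tree is chosen after the noise is drawn.

## 4 Our Solution

### 4.1 Key Insights

We first turn distances into inner products, using a coarse form of the standard unary embedding. For an integer $s\ge1$ and $x\in\mathcal X$, let

$$u(x)_{l,t}=\min\{1,\max\{0,x_l/s-t\}\},\qquad l\in[K],\quad 0\le t<\lceil|B_l|/s\rceil.$$

This vector has $N\le n$ coordinates. Changing one count by $1$ changes exactly one coordinate of $u$, by $1/s$.

**Lemma 1.** *For $x,x'\in\mathcal X$, the number $\|x\|_1+\|x'\|_1-2s\langle u(x),u(x')\rangle$ is within $K(s-1)$ of $\|x-x'\|_1$.*

Now let $Q$ be the second-moment matrix of the vectors $u(c_i)$. Its diagonal entries are at most $1$, so the columns of $Q^{1/2}$ have length at most $1$. Thus $Q^{1/2}u(c_i)$ has no larger $\ell_2$-sensitivity than $u(c_i)$. Yet it magnifies the directions that contribute most to inner products with other users. We learn a substitute for $Q$ in the first round and release these magnified vectors in the second.

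### 4.2 Dasgupta's Cost Under Spectral Error

For a symmetric matrix $E$, define the seminorm

$$\mathrm{err}(E)=\inf_{F=F^\top}\Big\{n^2\|F\|+n\sum_{i<j}|E_{ij}-F_{ij}|\Big\}.$$

**Lemma 2.** *Every tree satisfies $|f_E(T)|\le\mathrm{err}(E)$. Hence, with $\Delta=\mathrm{err}(\hat S-S)$, a maximizer of $f_{\hat S}$ has loss at most $2\Delta$. A sample from the stationary law of GenTree has loss at most $2\Delta+n\ln 2n$.*

Our algorithms may finish with either choice. Neither is known to run in polynomial time, but a polynomial-time finish costs only a factor $1-\gamma$ for any fixed $\gamma>0$. By semidefinite programming, find a metric $S'$ that minimizes $\mathrm{err}(\hat S-S')$ to within $1$. Since $S$ is a metric, $\mathrm{err}(S'-S)\le2\Delta+1$. Azar and Vainstein [AV23] give a $(1-\gamma)$-approximation to $\max_T f_{S'}(T)$, in expected polynomial time, for every metric $S'$. By Lemma 2, their tree has true cost at least $(1-\gamma)OPT-4\Delta-2$.

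### 4.3 The PreCT Algorithm

Set

$$s=\Big\lceil\frac1{K\epsilon}\Big\rceil,\quad b=\frac4{s\epsilon},\quad R=\Big\lceil\frac4\epsilon\ln K\Big\rceil+1,\quad W=K(2b\ln K+6),\quad \sigma=4b\sqrt{\ln W}.$$

Then $2\le b\le4\kappa$ and $K(s-1)\le1/\epsilon$.

**Algorithm 1 (PreCT).**

1. **User $i$, round one.** Add $\mathrm{Lap}(4/\epsilon)$ to each entry of $c_i$ and round to the nearest point $y_i\in\mathcal X$. Clip $c_i$ coordinatewise to the box $\{x\in\mathcal X:\|x-y_i\|_\infty\le R\}$, obtaining $\bar c_i$. Let $J_i$ be the set of coordinates of $u$ that are not constant on this box, and $P_i$ the projection onto them. Put $u_i=u(\bar c_i)$ and $r_i=P_iu_i$. Send
$$y_i,\qquad \hat d_i=\|\bar c_i\|_1+\mathrm{Lap}(4/\epsilon),\qquad \hat r_i=r_i+\xi_i,$$
where $\xi_i$ has $\mathrm{Lap}(b)$ entries on $J_i$ and is zero elsewhere.

2. **Aggregator.** Compute $v_i=u(y_i)-P_iu(y_i)$ and $\hat\Sigma=\frac1n\sum_i(\hat r_i\hat r_i^\top-2b^2P_i)$. Minimize $\eta_0\ge0$ over matrices $Q_0\succeq0$ with diagonal at most $1$ and $\hat\Sigma\preceq2Q_0+\eta_0\mathrm{Id}$. Broadcast
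$$Q=\tfrac12\Big(Q_0+\tfrac1n\sum_iv_iv_i^\top\Big).$$

3. **User $i$, round two.** Send $o_i=Q^{1/2}(u_i+w_i)+\sigma g_i$, with $g_i$ standard Gaussian. The vector $w_i$ is zero outside $J_i$. Each entry in $J_i$ is $\mathrm{Lap}(4b)$ with probability $1/W$ and zero otherwise.

4. **Aggregator.** Let $A$ act as $Q^{-1/2}$ on the eigenspaces of $Q$ with eigenvalue at least $\sigma$, and as zero on the others. Build the tree from
$$\hat S_{ij}=\hat d_i+\hat d_j-2s\langle Ao_i,Ao_j\rangle.$$

Note that $u_i=v_i+r_i$, that $|J_i|\le K(2R/s+2)\le W$, and that $Q$ has diagonal at most $1$. The *Gaussian variant* uses $w_i=0$ and $\sigma=b$.

### 4.4 The HaarCT Algorithm

With one round we cannot learn $Q$, but we can remove the bias. Let $h$ be the power of two in $[3/\epsilon,6/\epsilon)$. Now let $s$ be the least of $1,2,4,\dots$ with $s\ge h/\sqrt K$, and put $D=\log_2(h/s)$.

We work in $L^2(\mathbb R)$ with the functions $\chi_x=\mathbf 1_{(-\infty,x)}-\mathbf 1_{(-\infty,0)}$. Let $\mathcal I_l$ consist of the intervals $[tr,(t+1)r)$ with $r\in\{2s,4s,\dots,h\}$ and $0\le t<\lceil|B_l|/r\rceil$; it is empty if $D=0$. The Haar function $\psi_I$ is $+1$ on the left half of $I$, $-1$ on the right half, and zero elsewhere.

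**Algorithm 2 (HaarCT).**

1. **User $i$.** Send the following together.
   - The noisy degree $\hat d_i=\|c_i\|_1+\mathrm{Lap}(3/\epsilon)$.
   - For each $l$, the integer $Y_{il}=k_{il}+\omega_{il}$. Here $k_{il}$ is the unbiased random rounding of $c_{il}/h$ to an adjacent integer, and $\Pr(\omega_{il}=z)=p(z)=2^{-|z|}/3$ for $z\in\mathbb Z$.
   - For each $l$ and $I\in\mathcal I_l$, the number $a_{ilI}=\langle\chi_{c_{il}},\psi_I\rangle+\mathrm{Lap}(3D/\epsilon)$.

2. **Aggregator.** Form
$$\hat e_{il}=5\chi_{hY_{il}}-2\chi_{h(Y_{il}+1)}-2\chi_{h(Y_{il}-1)}+\sum_{I\in\mathcal I_l}a_{ilI}\frac{\psi_I}{|I|}.$$
Build the tree from $\hat S_{ij}=\hat d_i+\hat d_j-2\sum_l\langle\hat e_{il},\hat e_{jl}\rangle$.

## 5 Theoretical Bounds on Utility Loss

This section states the results and their main ingredients. The Appendix contains all proofs.

### 5.1 Utility Loss: PreCT

**Theorem 1.** *Let $\Gamma=\kappa\min\{1,\ \kappa K\log(2K)/\sqrt n\}$. PreCT is $\epsilon$-LDP. For every graph and partition, both $\mathbb E\,\mathrm{err}(\hat S-S)$ and the utility loss are*

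$$O\Big(\big(\sqrt{\log 2K}+\Gamma\big)\frac\rho\epsilon\Big).$$

*The Gaussian variant is $\epsilon$-concentrated LDP, and for it both quantities are $O((1+\Gamma)\rho/\epsilon)$.*

We have $\Gamma=O(1)$ for all $\epsilon$ when $K\le n^{1/7}$, and for all $K\le n$ when $\epsilon$ is constant. Since $\Gamma\le K$, the bound never exceeds the order of (1).

The proof uses three lemmas. First, the rare Laplace terms make the second message purely private.

**Lemma 3.** *Fix $Q$ and $J_i$. Changing one coordinate of $u_i$ in $J_i$ by $\tau$ changes the probability of any event for $o_i$ by a factor of at most $e^{|\tau|/b}$.*

Next, $Q$ nearly dominates the true second moment. Let $U$ be the matrix with rows $u_i$.

**Lemma 4.** *There is a random $\eta\ge0$ with $U^\top U\preceq n(16Q+6\eta\,\mathrm{Id})$ and $\mathbb E\eta=O(b^2\min\{1,W/\sqrt n\})$.*

Finally, domination gives spectral accuracy. Let $\tilde U$ have rows $Ao_i$.

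**Lemma 5.** *In both variants, $\mathbb E\|\tilde U\tilde U^\top-UU^\top\|=O(n(\sigma+\mathbb E\eta))$.*

### 5.2 Utility Loss: HaarCT

**Theorem 2.** *HaarCT is a one-round $\epsilon$-LDP protocol. For every graph and partition, both $\mathbb E\,\mathrm{err}(\hat S-S)$ and the utility loss are $O(\sqrt K\log^2(2\kappa)\,\rho/\epsilon)$.*

### 5.3 Lower Bounds

In these bounds the partition is fixed first, and the hard graph may depend on it.

**Theorem 3.** *There is an absolute constant $c>0$ for which the following hold.*

*(a) Suppose $c\epsilon n\ge1$. Every algorithm that is $2\epsilon^2$-zCDP with respect to an edge has loss $\Omega(\rho/\epsilon)$ on some graph.*

*(b) Suppose $K\le c\epsilon n$ and every bin has at least $1/\epsilon$ vertices. Every one-round $\epsilon$-LDP protocol has loss $\Omega(\sqrt K\rho/\epsilon)$ on some graph.*

Part (a) covers pure and concentrated LDP with any number of rounds. The next theorem shows that the factor $\sqrt{\log 2K}$ is unavoidable for any pure method that, like ours, estimates the costs of all trees.

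**Theorem 4.** *Suppose $K\log 2K\le c\epsilon n$ for a small absolute constant $c$, and every bin has at least $n/2K$ vertices. Let an algorithm that is $2\epsilon$-DP with respect to an edge output a function $g$ on trees. Then on some graph*

$$\mathbb E\max_T|g(T)-f_S(T)|=\Omega\big(\sqrt{\log 2K}\,\rho/\epsilon\big).$$

## 6 Related Work

The closest work is [KBS21], from which we take the problem, the utility measure and GenTree. Degree vectors are due to Qin et al. [Qin17]. Later work on private hierarchical clustering minimizes Dasgupta's cost with the edge weights as similarities and a trusted curator [IEM+23, DGU+25, IPR26, EKK+26]. In particular, Imola et al. [IEM+23] obtain additive error $O(n^2\log n/\epsilon)$ with the exponential mechanism. In our problem one edge can alter $\Theta(n)$ dissimilarities, so that mechanism gives $O(\rho\log n/\epsilon)$. When $\Gamma=O(1)$, Theorem 1 improves on this without a curator.

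Interaction is known to help in LDP estimation of pairwise statistics [GKK+24] and subgraph counts [CP26]. Those works estimate a single number, whereas a tree must place every user. Our second round builds on factorization mechanisms [ENU20] and private preconditioning [KLSU19]. Pure substitutes for Gaussian noise appear in [NTZ13] and [CP26]. Lemma 3 is a tool of that kind, and we claim no novelty for it.

HaarCT combines noisy Haar coefficients [XWG10] with the debiasing formula for discrete Laplace noise of Hillebrand et al. [HIPS26]. Our lower bounds use the decomposition of Dasgupta's cost into triples [WW18] and the simulation of private channels by randomized response [KOV15]. Theorem 3(b) follows the idea behind the two-party inner-product bound of McGregor et al. [MMP+10]. Theorem 4 uses the packing method of Hardt and Talwar [HT10].

## 7 Conclusion & Future Work

At constant $\epsilon$, the price of $K$ bins is $\Theta(\sqrt K)$ in one round. A second round lowers it to $O(\sqrt{\log 2K})$ under pure privacy and to $\Theta(1)$ under concentrated privacy.

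We have not determined whether the factor $\sqrt{\log 2K}$ is needed merely to output one good tree under pure LDP. We also do not know whether $\Gamma$ and $\log^22\kappa$ can be removed for small $\epsilon$. Our results are asymptotic, and PreCT broadcasts an $N\times N$ matrix. Reducing its communication and evaluating it on real networks are natural next steps.

## A Appendix

### A.1 Proofs of the Upper Bounds

We need one random-matrix estimate. For a matrix $X$ with independent centered entries, Latała [Lat05] proved

$$\mathbb E\|X\|=O\Big(\max_i\big(\textstyle\sum_j\mathbb EX_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EX_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb EX_{ij}^4\big)^{1/4}\Big).$$

Suppose $X$ has at most $n$ rows and columns, and each entry is $0$, $\mathrm{Lap}(a)$ or $\mathcal N(0,a^2)$. The norm is $1$-Lipschitz in the entries, so the Poincaré inequality for this product measure gives $\mathrm{Var}\|X\|=O(a^2)$. Hence

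$$\mathbb E\|X\|^2=O(a^2n).\tag{2}$$

**Proof of Lemma 1.** We have $s\|u(x)\|_1=\|x\|_1$ and $s\|u(x)-u(x')\|_1=\|x-x'\|_1$. For $a,a'\in[0,1]$,

$$a+a'-2aa'-|a-a'|=2\min(a,a')\,(1-\max(a,a'))\in[0,\tfrac12].$$

This vanishes unless both numbers are fractional. That happens for at most one coordinate per bin, and never when $s=1$. For $s\ge2$ the total discrepancy is at most $Ks/2\le K(s-1)$. ∎

**Proof of Lemma 2.** Regard $L_T$ as a matrix with zero diagonal. For a non-root node $v$, let $\mathbf 1_v$ indicate its leaves, and let $n_v$ count the leaves of its sibling. The siblings along the path from a node to the root partition the leaves outside that node. Therefore

$$n\mathbf 1\mathbf 1^\top-L_T=\mathrm{Id}+\sum_vn_v\mathbf 1_v\mathbf 1_v^\top.$$

So $L_T$ is a difference of two positive semidefinite matrices, each of trace $n^2$. This gives $|f_F(T)|=\frac12|\mathrm{tr}(FL_T)|\le n^2\|F\|$. Also $|f_{E-F}(T)|\le n\sum_{i<j}|E_{ij}-F_{ij}|$, which proves the first claim.

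Applying that claim to the output tree and to an optimal tree gives the bound $2\Delta$. Under GenTree's stationary law, $\mathbb Ef_{\hat S}(T)$ equals $\ln\sum_Te^{f_{\hat S}(T)}$ minus the entropy. There are at most $(2n)^n$ trees, so this is at least $\max_T f_{\hat S}(T)-n\ln2n$. ∎

**Proof of Lemma 3.** Rescale so that $b=1$. Let $k$ be the changed coordinate and $a$ the $k$-th column of $Q^{1/2}$, so that $\|a\|\le1$. Write $g_i=\gamma a+g'$, with independent $\gamma\sim\mathcal N(0,1)$ and $g'\sim\mathcal N(0,\mathrm{Id}-aa^\top)$.

Then $o_i$ equals $(u_{ik}+w_{ik}+\sigma\gamma)a$ plus an independent vector whose law does not depend on $u_{ik}$. It therefore suffices to show that the density $\phi$ of $w_{ik}+\sigma\gamma$ satisfies $|\phi'|\le\phi$.

Put $q=1/W$. Then $\phi=(1-q)\phi_0+q\phi_1$, where $\phi_0$ is the $\mathcal N(0,\sigma^2)$ density and $\phi_1(z)=\frac18\mathbb Ee^{-|z-\sigma\gamma|/4}$. We have $|\phi_1'|\le\phi_1/4$. For $|z|\le\sigma^2$ we also have $|\phi_0'(z)|=|z|\phi_0(z)/\sigma^2\le\phi_0(z)$, which settles this range.

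Now let $|z|\ge\sigma^2$. Jensen's inequality gives $\phi_1(z)\ge\frac18e^{-(|z|+\sigma)/4}$. Since $W\ge6$, we have $\sigma>5$, so $ze^{-z^2/2\sigma^2+z/4}$ decreases on $[\sigma^2,\infty)$. Therefore

$$\frac{|\phi_0'(z)|}{\phi_1(z)}\le\frac8{\sigma\sqrt{2\pi}}e^{-\sigma^2/4+\sigma/4}\le\frac34e^{-\sigma^2/16}=\frac34q.$$

Thus $|\phi'|\le q\phi_1\le\phi$ in this range too. ∎

**Proof of Lemma 4.** Condition on all the $y_i$. This fixes $J_i$, $r_i$ and $v_i$. Put $\Sigma=\frac1n\sum_ir_ir_i^\top$, and let $\eta\ge0$ be the least number with

$$\Sigma\preceq2\hat\Sigma+\eta\,\mathrm{Id}\qquad\text{and}\qquad\hat\Sigma\preceq2\Sigma+\eta\,\mathrm{Id}.$$

The pair $(\Sigma,\eta)$ is feasible in Step 2. So $\eta_0\le\eta$, and $\Sigma\preceq4Q_0+3\eta\,\mathrm{Id}$. Using

$$(x+y)(x+y)^\top\preceq2xx^\top+2yy^\top,\tag{3}$$

we obtain $\frac1nU^\top U\preceq2\Sigma+\frac2n\sum_iv_iv_i^\top\preceq16Q+6\eta\,\mathrm{Id}$.

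We bound $\eta$ in two ways. First, $\eta\le2\|\hat\Sigma-\Sigma\|_F$, because $\Sigma\succeq0$. The matrix $\hat\Sigma$ is an average of independent terms and has mean $\Sigma$. Each $\hat r_i$ has at most $W$ nonzero entries, each with fourth moment $O(b^4)$. Hence

$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le n^{-2}\sum_i\mathbb E\|\hat r_i\|^4=O(b^4W^2/n).$$

Second, let $\Xi$ have rows $\xi_i$. Applying (3) to $r_i=\hat r_i-\xi_i$ and to $\hat r_i=r_i+\xi_i$ gives $\eta\le4b^2+2\|\Xi\|^2/n$. By (2), $\mathbb E\eta=O(b^2)$. ∎

**Proof of Lemma 5.** Let $P=AQ^{1/2}$, the projection onto the eigenspaces of $Q$ with eigenvalue at least $\sigma$. Let $Z$ have rows $Q^{1/2}w_i+\sigma g_i$. Then $\tilde U=UP+ZA$, and

$$\tilde U\tilde U^\top-UU^\top=-U(\mathrm{Id}-P)U^\top+UAZ^\top+ZAU^\top+ZA^2Z^\top.$$

We have $\|A\|^2\le1/\sigma$ and $AQA=P$. By Lemma 4, both $\|U(\mathrm{Id}-P)\|^2$ and $\sigma\|UA\|^2$ are at most $n(16\sigma+6\eta)$. Also $2\|UA\|\|Z\|\le\sigma\|UA\|^2+\|Z\|^2/\sigma$. Hence

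$$\|\tilde U\tilde U^\top-UU^\top\|\le n(32\sigma+12\eta)+2\|Z\|^2/\sigma.$$

Given the first round, $w_i$ has at most $W$ nonconstant entries. They are independent and centered, with variance at most $32b^2/W$. Since $Q$ has diagonal at most $1$, we get $\mathbb E\|Q^{1/2}w_i\|^2\le32b^2$. Bound this part of $Z$ by its Frobenius norm and the Gaussian part by (2). This gives $\mathbb E\|Z\|^2=O(n\sigma^2)$. ∎

**Proof of Theorem 1.** *Privacy.* The report $y_i$ is $\epsilon/4$-DP. Given $y_i$, one adjacency bit changes at most one entry of $\bar c_i$, by $1$, and both values of $\bar c_i$ lie in the box. So it changes at most one coordinate of $u_i$, by $1/s$, and that coordinate lies in $J_i$.

Since $1/(sb)=\epsilon/4$, each of $\hat d_i$, $\hat r_i$ and $o_i$ is $\epsilon/4$-DP, the last by Lemma 3. In the Gaussian variant, $Q^{1/2}u_i$ has $\ell_2$-sensitivity at most $1/s$, so each of the four reports is $\epsilon^2/32$-zCDP.

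*Utility.* Let $\lambda$ be the noise added to $c_{il}$. Then $|y_{il}-c_{il}|\le|\lambda|+\frac12$, so

$$\mathbb E|c_{il}-\bar c_{il}|\le\mathbb E\big(|\lambda|-\tfrac4\epsilon\ln K\big)_+=\frac4{K\epsilon}.$$

Take $F=-2s(\tilde U\tilde U^\top-UU^\top)$. By Lemma 1, for $i\ne j$,

$$|\hat S_{ij}-S_{ij}-F_{ij}|\le1+K(s-1)+\sum_{k\in\{i,j\}}\Big(\big|\hat d_k-\|\bar c_k\|_1\big|+\|c_k-\bar c_k\|_1\Big).$$

The right side has mean at most $18/\epsilon$. Lemma 5 now gives

$$\mathbb E\,\mathrm{err}(\hat S-S)=O\big(n^3(1/\epsilon+s\sigma+s\,\mathbb E\eta)\big).$$

We have $W=O(K\kappa\log2K)$ and $sb^2\le16\kappa/\epsilon$. Thus $s\,\mathbb E\eta=O(\Gamma/\epsilon)$ by Lemma 4. Finally, $s\sigma=16\sqrt{\ln W}/\epsilon=O(\sqrt{\log2K}/\epsilon)$ for PreCT, and $s\sigma=4/\epsilon$ for the Gaussian variant. Lemma 2 gives the bound on the loss. ∎

**Proof of Theorem 2.** *Privacy.* Changing $c_{il}$ by $1$ changes one Haar coefficient of each length, by $1$. So the coefficients use budget $\epsilon/3$, as does $\hat d_i$.

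As a function of $c_{il}/h$, the probability $\Pr(Y_{il}=y)$ is linear between consecutive integers, with endpoint values within a factor $2$. Its logarithm is therefore $1$-Lipschitz, and these reports use budget $1/h\le\epsilon/3$.

*Utility.* Let $\Pi_r$ average a function over the cells $[tr,(t+1)r)$. Put

$$e_{il}=\Pi_s\chi_{c_{il}}=\Pi_h\chi_{c_{il}}+\sum_{I\in\mathcal I_l}\langle\chi_{c_{il}},\psi_I\rangle\frac{\psi_I}{|I|}.$$

View $e_i=(e_{il})_l$ as an element of $L^2(\mathbb R)^K$. Then $\langle e_i,e_j\rangle=s\langle u(c_i),u(c_j)\rangle$. Write $\hat e_i=e_i+\zeta_i+\nu_i$, where $\nu_i$ is the contribution of the Laplace noise on the Haar coefficients.

One checks that $5p(z)-2p(z-1)-2p(z+1)=\mathbf 1[z=0]$. So, given $k_{il}$, the first three terms of $\hat e_{il}$ have mean $\chi_{hk_{il}}$. The mean of that function is $\Pi_h\chi_{c_{il}}$. The functions $\zeta_{il}$ are thus independent and centered. Each is bounded by $10$ and supported on an interval of length $h(|\omega_{il}|+2)$. Summing over bins, for $i\ne j$,

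$$\mathbb E\langle\zeta_i,e_j\rangle^2=O(Kh^2),\qquad\mathbb E\langle\zeta_i,\zeta_j\rangle^2=O(Kh^2),\qquad\mathbb E\|\zeta_i\|^4=O(K^2h^2).$$

As $K\le n$, the Gram matrix $G_\zeta$ of the $\zeta_i$ has expected Frobenius norm $O(n\sqrt K/\epsilon)$.

The ratio $\langle\psi_I,e_{jl}\rangle/|I|$ lies in $[0,\frac12]$, and it is nonzero for at most one $I$ of each length. Hence $\mathbb E\langle\nu_i,e_j\rangle^2=O(KD^3/\epsilon^2)$.

By orthogonality, the Gram matrix of the $\nu_i$ is $G_\nu=\sum_rX_rX_r^\top/r$. Here $X_r$ holds the noise on intervals of length $r$ and has at most $n$ columns. By (2) and $h/s\le\sqrt K$,

$$\mathbb E\|G_\nu\|=O\big(nD^2/(\epsilon^2s)\big)=O(nD^2\sqrt K/\epsilon).$$

Take $F=-2G_{\zeta+\nu}$, and note that $G_{\zeta+\nu}\preceq2G_\zeta+2G_\nu$. By Lemma 1, $\hat S_{ij}-S_{ij}-F_{ij}$ is the sum of

- the two degree noises,
- the cross terms $-2\langle\zeta_i+\nu_i,e_j\rangle-2\langle e_i,\zeta_j+\nu_j\rangle$, and
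- a term of size at most $1+K(s-1)\le1+2h\sqrt K$.

Thus $\mathbb E\,\mathrm{err}(\hat S-S)=O(n^3\sqrt K(1+D)^2/\epsilon)$. Since $2^D\le\min\{\sqrt K,6/\epsilon\}$, we have $1+D=O(\log2\kappa)$. Lemma 2 completes the proof. ∎

### A.2 Proofs of the Lower Bounds

**Proof of Theorem 3.** In any triple of leaves, exactly one pair has a common ancestor that excludes the third leaf. Call it the *inner pair*. The pair $\{i,j\}$ is inner in $n-L_T(i,j)$ triples, so

$$f_S(T)=n\sum_{i<j}S_{ij}-\sum_{\text{triples}}S(\text{inner pair in }T).\tag{4}$$

*The graph.* Let $\beta<1/9$ be a positive constant, fixed below. Choose $k$ disjoint blocks $H_1,\dots,H_k$ of $m$ *hubs* each.

- For (a), take $k=1$ and $m=\lceil2/\epsilon\rceil$.
- For (b), take $k=K$, $m=\lfloor1/\epsilon\rfloor$ and $H_l\subseteq B_l$.

For small $c$ we have $km\le\beta n/2$. Split the other vertices into $A_+$, $A_-$ and $C$, with $\beta n\le|C|\le2\beta n$ and $|A_+|=|A_-|\ge n/3$. In (b), also make $A_+$ and $A_-$ equally large in every bin. To arrange this, put $\lceil\beta n\rceil$ vertices in $C$, and then at most $k$ more to fix parities.

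Draw independent uniform vectors $\theta$ and $x_i$, for $i\in C$, from $\{\pm1\}^k$. Label the vertices of $A_\pm$ by $\pm\theta$, and label $i\in C$ by $x_i$. Join a labeled vertex to all of $H_l$ when the $l$-th entry of its label is $+1$. There are no other edges.

Vertices with labels $z,z'$ have degree vectors at distance $\frac m2(k-\langle z,z'\rangle)\le\beta n$. Two hubs are at distance at most $|C|\le2\beta n$. A hub and a non-hub are at distance at least $n/3-km>2\beta n$.

*A comparison tree.* The root of $T^*$ separates the hubs from the rest, and the hub subtree is optimal for $S$ restricted to the hubs. Let $C_+=\{i\in C:\langle\theta,x_i\rangle\ge0\}$ and $C_-=C\setminus C_+$. The other subtree separates $A_+\cup C_+$ from $A_-\cup C_-$. It then separates $A_\pm$ from $C_\pm$ when the latter is nonempty.

Define the *regret* of a triple as the dissimilarity of its inner pair in the output tree minus that in $T^*$. By (4), the loss averaged over our random graph is at least the expected total regret. There are five kinds of triple.

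1. Triples of hubs have nonnegative total regret, by the choice of the hub subtree.
2. In a triple with both a hub and a non-hub, $T^*$ picks a pair of least dissimilarity. The regret is nonnegative.
3. The same holds for a hub-free triple with two vertices in the same set $A_\pm$.
4. There are at most $2\beta^2n^3$ hub-free triples with at least two vertices in $C$. Each of their three pairs has independent labels, so its dissimilarity differs from $\max\{1,mk/2\}$ by at most $m\sqrt k/2$ in expectation. These triples contribute at least $-3\beta^2n^3m\sqrt k$.
5. There are at least $\beta n^3/9$ triples $\{a_+,a_-,i\}$ with $a_\pm\in A_\pm$ and $i\in C$.

We will show that each triple of the last kind has expected regret at least $\delta m\sqrt k$, for an absolute $\delta\in(0,1]$ that does not depend on $\beta$. Taking $\beta=\delta/54$ then gives loss $\Omega(n^3m\sqrt k)$, as required.

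*Part (a).* The pair formed by $i$ and the vertex with the same label has dissimilarity $1$. The other two pairs have dissimilarity $m$. So the regret is $m-1\ge m/2$ unless the inner pair correctly identifies $x_i$, given $\theta$, and it is zero otherwise.

Flipping $x_i$ changes $m\le3/\epsilon$ edges. With all other labels fixed, the two output laws therefore have KL divergence at most $18$. By the Bretagnolle–Huber inequality, any guess of $x_i$ errs with probability at least $e^{-18}/4$. Thus $\delta=e^{-18}/8$ works.

*Part (b).* For bounded $K$ the statement follows from (a), so assume $K$ is large. Let $t=1$ if the output's inner pair is $\{a_+,i\}$, and $t=-1$ otherwise. That pair has dissimilarity at least $\frac m2(K-t\langle\theta,x_i\rangle)$. The inner pair of $T^*$ has dissimilarity $\frac m2(K-|\langle\theta,x_i\rangle|)$, plus $1$ if $x_i=\pm\theta$. The expected regret is therefore at least

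$$\frac m2\Big(\mathbb E|\langle\theta,x_i\rangle|-\mathbb E[t\langle\theta,x_i\rangle]\Big)-2^{1-K}.\tag{5}$$

Fix the public randomness and all $x_j$ with $j\ne i$. Given $\theta$, the messages from $H_l$ have one of two laws $\mathcal P_\pm$, according to $x_{il}$. These laws are within a factor $e^{m\epsilon}\le e$ of each other.

Independently for each $l$, let $y_l$ equal $x_{il}$ with probability $e/(1+e)$ and $-x_{il}$ otherwise. Sampling from the probability measure $(e\mathcal P_{y_l}-\mathcal P_{-y_l})/(e-1)$ reproduces the messages of $H_l$ exactly.

Let $O$ consist of $y$ and the message of user $i$. Then $t$ is a randomized function of $(\theta,O)$. Because there is only one round, $(x_i,O)$ is independent of $\theta$. Flipping one entry of $x_i$ changes the law of $O$ by a factor of at most $e^2$. So each entry of $\mu=\mathbb E[x_i\mid O]$ has absolute value at most $\tanh1<0.77$, and

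$$\mathbb E[t\langle\theta,x_i\rangle]=\mathbb E[t\langle\theta,\mu\rangle]\le\mathbb E\|\mu\|\le0.77\sqrt K.$$

On the other hand, $\mathbb E|\langle\theta,x_i\rangle|/\sqrt K\to\sqrt{2/\pi}>0.79$. So (5) is at least $m\sqrt K/200$ for large $K$. ∎

**Proof of Theorem 4.** A maximizer of $g$ has loss at most $2\,\mathbb E\max_T|g(T)-f_S(T)|$, so Theorem 3(a) handles bounded $K$. We may thus assume that the largest odd $d$ with $2^d\le K$ is at least $128$. Put $m=\lfloor d/(128\epsilon)\rfloor$ and $t=\lfloor n/4\rfloor$.

*The graphs.* For each $a\in\{\pm1\}^d$, choose a block $H_a$ of $m$ hubs, using a different bin for each block. The hypotheses allow this with at most $n/4$ hubs in total.

Choose a set $X$ of between $n/8$ and $n/4$ further vertices. Give them labels $z_j\in\{\pm1\}^d$, using each label equally often. Join $j\in X$ to every block $H_a$ with $\langle a,z_j\rangle>0$.

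Finally, choose $t$ pairs of *test users*. A matrix $M\in\{\pm1\}^{t\times d}$ labels the two members of the $p$-th pair by its $p$-th row and by the negative of that row. A test user $i$ with label $a_i$ is joined to $H_{a_i}$. There are no other edges. For $j\in X$,

$$S_{ij}=m\big(2^{d-1}-\operatorname{sgn}\langle a_i,z_j\rangle\big).$$

By Hoeffding's inequality and greedy selection, there are at least $e^{td/8}$ matrices at pairwise Hamming distance more than $td/4$. Any two of their graphs differ in at most $4mt$ edges.

*Separation.* Take two of these matrices, with labels $a_i,a_i'$ and dissimilarities $S,S'$. Some column $k$ differs in at least $t/4$ rows. Let $P_\pm$ be the set of test users with $a_{ik}=\pm1$ and $a'_{ik}=\mp1$, and put $P=P_+\cup P_-$. The pairing gives $|P_+|=|P_-|\ge t/4$. Split $X$ into equal halves $X_\pm$ according to $z_{jk}$.

For signs $\alpha,\alpha'$, let $T_{\alpha\alpha'}$ be a tree whose root separates $P_\alpha\cup X_{\alpha'}$ from the rest, with the leaves on each side uniformly permuted. The sizes of the sides do not depend on the signs. A pair split at the root has $L=n$. A pair within a side of size $r$ has mean $L$ equal to $\frac{r^3-r}{3}/\binom r2=\frac23(r+1)$. Hence

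$$\sum_{\alpha,\alpha'}\alpha\alpha'\,\mathbb EL_{T_{\alpha\alpha'}}(i,j)=-\tfrac43(n-1)\,a_{ik}z_{jk}\qquad(i\in P,\ j\in X).$$

For every other pair this sum is zero, because the mean does not depend on one of the two signs.

By symmetry, $\sum_{j\in X}z_{jk}\operatorname{sgn}\langle a,z_j\rangle=|X|\mu a_k$. Here $\mu=\mathbb E|z_1+\dots+z_d|/d$ for uniform signs, and $\mu\ge1/\sqrt{3d}$ by Khintchine's inequality. Therefore

$$\sum_{\alpha,\alpha'}\alpha\alpha'\,\mathbb Ef_{S-S'}(T_{\alpha\alpha'})=\tfrac83(n-1)\,m\mu\,|X|\,|P|.$$

So some tree has $|f_S(T)-f_{S'}(T)|\ge\Lambda$, where $\Lambda=c'n^3\sqrt d/\epsilon$ for an absolute $c'>0$.

*Packing.* Suppose the expected error is at most $\Lambda/4$ on every graph in the family. Then each event $\{\max_T|g(T)-f_S(T)|<\Lambda/2\}$ has probability at least $1/2$ on its own graph. By the separation, these events are disjoint.

By group privacy, on any one fixed graph of the family each of them has probability at least $\frac12e^{-8mt\epsilon}\ge\frac12e^{-td/16}$. Summing gives $1\ge\frac12e^{td/16}$, a contradiction. ∎
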